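# The reach of nonnegative factor loadings in the Gaussian product inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Genest and Ouimet gave a combinatorial proof of the Gaussian product inequality for vectors that have, up to signs, a square matrix of nonnegative factor loadings. It is shown here that their expansion is termwise nonnegative for some choice of factors exactly when the covariance matrix is completely positive up to signs. The classes involved are then measured among the $d\times d$ correlation matrices with mean absolute correlation at most $\varepsilon$. Uniformly in $\varepsilon\in(0,1]$ and $d\ge2$, their volumes per coordinate are of order $\min(\varepsilon,x)$. Here $x=1/d$ for the $\mathrm{MTP}_2$ class, $x=\sqrt{\varepsilon/d}$ for square loadings, $x=\sqrt{\varepsilon\ln(e/\varepsilon)/d}$ for any number of factors, and $x=1/\sqrt d$ for nonnegative correlations. With no restriction on $\varepsilon$ and for large $d$, the completely positive class occupies a fraction at most $e^{-d^2/100}$ of the last class.

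## 1 Introduction

The Gaussian product inequality (GPI) asserts that if $\boldsymbol X=(X_1,\dots,X_d)$ is a centered Gaussian vector and $m$ is a positive integer, then
$$
\mathrm E\Big(\prod_{i=1}^d X_i^{2m}\Big)\ge\prod_{i=1}^d \mathrm E\big(X_i^{2m}\big).\tag{1}
$$
It was conjectured by Frenkel [7] and recently proved, for all positive exponents, by Ouimet and Greaves [16]. Several earlier proofs relied on sign conditions. These conditions remain relevant because they yield the block inequality
$$
\mathrm E\Big(\prod_{i=1}^d X_i^{2n_i}\Big)\ge \mathrm E\Big(\prod_{i=1}^k X_i^{2n_i}\Big)\,\mathrm E\Big(\prod_{i=k+1}^d X_i^{2n_i}\Big)\tag{2}
$$
for all integers $n_1,\dots,n_d\ge0$ and $1\le k<d$, which is false in general. In a known example, $\boldsymbol X=(Z_1,Z_1+2Z_2,Z_1-2Z_2)$ with $Z_1,Z_2$ independent standard normal, and for $k=n_1=n_2=n_3=1$ the two sides equal $39$ and $43$.

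Karlin and Rinott [11] obtained (2) when the density of $(|X_1|,\dots,|X_d|)$ is multivariate totally positive of order 2 ($\mathrm{MTP}_2$). Genest and Ouimet [8] proved (1), with possibly unequal even exponents, when $\boldsymbol X$ is, up to signs, the image of a standard Gaussian vector by a square nonnegative matrix. Russell and Sun [18] established (2) whenever the correlations are nonnegative up to signs. Examples in dimensions 3 and 5 given in [8] show that these three assumptions are strictly nested, but not how far apart they are.

This paper determines how far the argument of [8] goes beyond the $\mathrm{MTP}_2$ case and how much further it can be taken. Proposition 1 shows that the only possible extension of the termwise argument is to allow more factors. Proposition 2, the main result, gives the size of each class up to an absolute constant per coordinate, at every level $\varepsilon$ of mean absolute correlation. At $\varepsilon=d^{-1/2}$, which is the order of the entries of a uniformly drawn correlation matrix, it reads as follows.

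| Assumption (up to signs) | Side of a cube of equal volume |
|---|---|
| $\mathrm{MTP}_2$ | $d^{-1}$ |
| Square nonnegative loadings | $d^{-3/4}$ |
| Nonnegative loadings, any number of factors | $d^{-3/4}\sqrt{\ln d}$ |
| Nonnegative correlations | $d^{-1/2}$ |

On a logarithmic scale, the result of [8] thus lies halfway between those of [11] and [18]. Additional factors gain $\sqrt{\ln d}$ per coordinate, and no more.

The closest earlier work is that of Klep, Štrekelj and Zalar [12], who adapted the approach of Blekherman [3] to compare volumes of matrix cones. For their choice of section, they proved that the volume radii of the completely positive and doubly nonnegative cones have a ratio bounded away from zero. They also remarked that another section might reveal a difference. The table exhibits a truncated section for which the ratio tends to zero at a polynomial rate. Fallat et al. [6] estimated the proportion of $\mathrm{MTP}_2$ correlation matrices by simulation for $d\le5$, and Proposition 3 gives the two leading terms of its logarithm. For related volume comparisons, see [2].

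Notation and tools are collected in Section 2. The three propositions are proved in Sections 3–5, and Section 6 discusses their scope. A lemma on partial correlations is deferred to the Appendix.

## 2 Background

Throughout, $d\ge2$ and $N=d(d-1)/2$. A positive definite correlation matrix $R=(\rho_{ij})$ is identified with the point $(\rho_{ij})_{i<j}\in\mathbb R^N$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. Each condition below requires that the stated property hold for some signature matrix $D$.

**(II)** The off-diagonal entries of $(DRD)^{-1}$ are nonpositive.

**(III)** $DRD=CC^\top$ for a $d\times d$ matrix $C$ with nonnegative entries.

**(III⁺)** $DRD=CC^\top$ for a $d\times r$ matrix $C$ with nonnegative entries, where $r$ is arbitrary. That is, $DRD$ is completely positive.

**(IV)** The entries of $DRD$ are nonnegative.

Except for (III⁺), the labels are those of [8], whose Condition (I) is the $\mathrm{MTP}_2$ property and is equivalent to (II) by [11]. Using Proposition 3 of [8] for the first step, one has
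$$
\text{(II)}\Rightarrow\text{(III)}\Rightarrow\text{(III}^+)\Rightarrow\text{(IV)},
$$
with the same matrix $D$ throughout.

**Definition 1.** Let $\bar\rho=N^{-1}\sum_{i<j}|\rho_{ij}|$. For any of these conditions and any real $\varepsilon\in(0,1]$, let $v(\varepsilon)$ be the $N$th root of the volume of the set of matrices $R$ that satisfy the condition and $\bar\rho\le\varepsilon$. The condition is indicated by a subscript.

The notation $a\lesssim b$ means that $a/b$ is bounded by an absolute constant, and $a\asymp b$ means that $a\lesssim b\lesssim a$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ and $\|\cdot\|$ denote the trace inner product, the Frobenius norm, and the Euclidean or operator norm. Let $G=(g_{ij})$ be a symmetric $d\times d$ matrix with independent entries $g_{ij}\sim\mathcal N(0,1)$ for $i<j$ and $g_{ii}\sim\mathcal N(0,2)$. The Gaussian width of a set $\mathcal K$ of correlation matrices is
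$$
w(\mathcal K)=\mathrm E\sup_{R\in\mathcal K}\sum_{i<j}g_{ij}\rho_{ij}=\tfrac12\,\mathrm E\sup_{R\in\mathcal K}\langle G,R\rangle .
$$
Four standard facts will be used.

**(F1)** The correlation matrix associated with a Wishart matrix with identity scale and $d+1$ degrees of freedom is uniformly distributed [10, 15]. Equivalently, a uniform $R$ is the Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^{d+1}$. The set of all correlation matrices has volume $V_d=\pi^{N/2}\,\Gamma\{(d+1)/2\}^{-d}\prod_{j=2}^{d+1}\Gamma(j/2)$, and Stirling's formula gives
$$
\ln V_d=\tfrac N2\{\ln(2\pi/d)+\tfrac12\}+O(d\ln d).\tag{3}
$$

**(F2)** By Urysohn's inequality [17, Chapter 1], $\mathrm{vol}(\mathcal K)^{1/N}\le\gamma_N\,w(\mathcal K)/N$, where $\gamma_N$ depends only on $N$ and tends to $\sqrt{2\pi e}$.

**(F3)** Suppose that two bounded Gaussian processes have the same mean function and that $\mathrm{var}(U_x-U_y)\le\mathrm{var}(U'_x-U'_y)$ for all $x,y$. Then $\mathrm E\sup U\le\mathrm E\sup U'$. This is the Sudakov–Fernique inequality [1, Theorem 2.2.3].

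**(F4)** One has $\mathrm E\|A\|\lesssim\sqrt d$ if $A=G$, or if $A$ is symmetric with independent centered entries in $[-1,1]$ on and above the diagonal [19, Corollary 4.4.8].

## 3 The termwise argument stops at Condition (III⁺)

Let $\boldsymbol X=C\boldsymbol Z$, where $C=(c_{ij})$ is $d\times r$ and $\boldsymbol Z$ is standard Gaussian. The multinomial formula expresses $\mathrm E(\prod_i X_i^{2n_i})$ as a combination, with positive coefficients, of monomials $\prod_{i,j}c_{ij}^{k_{ij}}$. The arrays $(k_{ij})$ that occur are those with row sums $2n_i$ and even column sums. The proof in [8] discards the monomials in which some $k_{ij}$ is odd, on the grounds that they are nonnegative. The next result identifies when they are, and shows that the same restriction applies to any argument valid for all independent symmetric factors.

**Proposition 1.** *For a real $d\times r$ matrix $C$ with no zero row, the following statements are equivalent.*

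*(a) There exist signature matrices $D$ and $D'$ such that $DCD'$ has nonnegative entries.*

*(b) One has $\prod_{i,j}c_{ij}^{k_{ij}}\ge0$ for every array of nonnegative integers whose row sums and column sums are even.*

*(c) The vector $C\boldsymbol\xi$ satisfies (2) for all $k,n_1,\dots,n_d$ whenever $\xi_1,\dots,\xi_r$ are independent, symmetric, and have finite moments of all orders.*

*(d) The vector $C\boldsymbol\xi$ satisfies (1) for every $m$ when $\xi_1,\dots,\xi_r$ are independent uniform signs.*

*Proof.* Changing the signs of rows and columns does not affect the monomials in (b), so (a) implies (b). Conversely, form the bipartite graph that joins row $i$ to column $j$ when $c_{ij}\ne0$. Choose $D$ and $D'$ so that the entries on a spanning forest become positive. Any other edge closes a cycle, and the indicator array of this cycle has row and column sums 0 or 2. By (b), the entry on that edge is positive too.

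To deduce (c) from (a), one may assume by symmetry that $C$ is nonnegative. The two products on the right of (2) are then polynomials in $\boldsymbol\xi$ with nonnegative coefficients. By independence, it suffices to check that $\mathrm E\xi_j^{a+b}\ge\mathrm E\xi_j^a\,\mathrm E\xi_j^b\ge0$ for all integers $a,b\ge0$. This is clear if $a$ or $b$ is odd, and it follows from Hölder's inequality otherwise. This step is a classical case of Griffiths' inequality [9].

Statement (d) follows from (c) by iteration. Finally, assume (d), take roots of order $2m$ in (1), and let $m\to\infty$. One finds
$$
\max_{\boldsymbol\sigma\in\{\pm1\}^r}\prod_{i=1}^d\Big|\sum_j c_{ij}\sigma_j\Big|\ge\prod_{i=1}^d\sum_j|c_{ij}|>0 .
$$
At a maximizer, equality must hold in the triangle inequality for every row. Hence the nonzero numbers among $c_{i1}\sigma_1,\dots,c_{ir}\sigma_r$ have a common sign for each $i$, which is (a). ∎

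A correlation matrix therefore has a factorization $CC^\top$ with these properties if and only if it satisfies Condition (III⁺).

## 4 The sizes of the four classes

**Proposition 2.** *Uniformly in the integer $d\ge2$ and the real $\varepsilon\in(0,1]$,*
$$
\begin{aligned}
v_{\rm II}(\varepsilon)&\asymp\min\{\varepsilon,\,1/d\}, & v_{\rm III}(\varepsilon)&\asymp\min\big\{\varepsilon,\sqrt{\varepsilon/d}\,\big\},\\
v_{\rm III^+}(\varepsilon)&\asymp\min\big\{\varepsilon,\sqrt{\varepsilon\ln(e/\varepsilon)/d}\,\big\},\qquad & v_{\rm IV}(\varepsilon)&\asymp\min\big\{\varepsilon,\,1/\sqrt d\,\big\}.
\end{aligned}
$$

The upper bound for Condition (III⁺) rests on the following estimate, which is used again in Section 5. The comparison in its proof is familiar from nonnegative principal component analysis [14]. For $Z\sim\mathcal N(0,1)$ and $\tau>0$, set $s(\tau)=\mathrm E\{(Z-\tau)_+^2\}$, and note that $s(\tau)\le e^{-\tau^2/2}$.

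**Lemma 1.** *Let $\mathcal K_\eta$ be the set of completely positive correlation matrices with $\boldsymbol 1^\top R\boldsymbol 1\le\eta d^2$. For all reals $\eta,\tau>0$ such that $\mathcal K_\eta$ is nonempty,*
$$
w(\mathcal K_\eta)\le d^{3/2}\big\{\sqrt{s(\tau)}+\tau\sqrt\eta\,\big\}.
$$

*Proof.* Fix $\lambda>0$ and let $M$ be the supremum of $\boldsymbol x^\top G\boldsymbol x-\lambda(\boldsymbol 1^\top\boldsymbol x)^2$ over nonnegative unit vectors $\boldsymbol x$. Any $R\in\mathcal K_\eta$ is a sum $\sum_j\boldsymbol c_j\boldsymbol c_j^\top$ with $\boldsymbol c_j\ge0$, $\sum_j\|\boldsymbol c_j\|^2=d$ and $\sum_j(\boldsymbol 1^\top\boldsymbol c_j)^2\le\eta d^2$. Therefore,
$$
\langle G,R\rangle\le dM+\lambda\eta d^2 .
$$
For unit vectors $\boldsymbol x$ and $\boldsymbol y$, one has
$$
\mathrm{var}(\boldsymbol x^\top G\boldsymbol x-\boldsymbol y^\top G\boldsymbol y)=4\{1-(\boldsymbol x^\top\boldsymbol y)^2\}\le4\|\boldsymbol x-\boldsymbol y\|^2 .
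$$
By (F3), replacing $\boldsymbol x^\top G\boldsymbol x$ by $2\boldsymbol Z^\top\boldsymbol x$, with $\boldsymbol Z$ standard Gaussian, can only increase $\mathrm EM$. Moreover, $\boldsymbol Z^\top\boldsymbol x\le\tau\boldsymbol 1^\top\boldsymbol x+\|(\boldsymbol Z-\tau\boldsymbol 1)_+\|$ for every nonnegative unit vector $\boldsymbol x$, and $2\tau a-\lambda a^2\le\tau^2/\lambda$ for every real $a$. It follows that $\mathrm EM\le2\sqrt{d\,s(\tau)}+\tau^2/\lambda$. The choice $\lambda=\tau/\sqrt{\eta d}$ gives the claim. ∎

*Proof of Proposition 2.* Each class is a union of at most $2^{d-1}$ reflected copies of its part with $D=I$, and $2^{(d-1)/N}\le2$. One may thus assume that $D=I$, so that all correlations are nonnegative. The constraint $\bar\rho\le\varepsilon$ then confines $R$ to a simplex of volume $(\varepsilon N)^N/N!\le(e\varepsilon)^N$. Hence $v(\varepsilon)\le e\varepsilon$ in all four cases.

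This settles the upper bounds when $\varepsilon<1/d$. In the remaining upper bounds, assume that $\varepsilon\ge1/d$, so that
$$
\boldsymbol 1^\top R\boldsymbol 1\le d+\varepsilon d^2\le\eta d^2,\qquad\text{where }\eta=2\varepsilon.\tag{4}
$$

*Condition (III⁺), upper bound.* Apply (F2) and Lemma 1 with $\tau^2=2\ln(e/\varepsilon)$. Given that $d^{3/2}/N\le4/\sqrt d$, one gets $v_{\rm III^+}(\varepsilon)\lesssim\sqrt{\varepsilon\ln(e/\varepsilon)/d}$.

*Condition (III⁺), lower bound.* The construction uses Riesz products over blocks of logarithmic size. Blocks of this size also appear in decompositions of graphs into complete bipartite subgraphs [4].

Let $k\ge1$ be the largest integer such that $k2^k\le d$ and $2^{k-1}\le1/\varepsilon$. Set
$$
\beta=\sqrt{k2^{-k}/d}\le2^{-k}.
$$
Split $\{1,\dots,d\}$ into consecutive blocks of size $k$, the last being possibly shorter. Write $i\sim j$ when $i$ and $j$ are in the same block, and $B<j$ when the block $B$ precedes the block of $j$. Let $\xi_1,\dots,\xi_d$ be independent uniform signs. For $\boldsymbol u=(u_{ij})_{i<j}\in[-1,1]^N$ and each block $B$, define a nonnegative random vector $\boldsymbol y^B$ by
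$$
y_j^B=\begin{cases}1+\xi_j&\text{if }j\in B,\\[2pt] \beta\prod_{\ell\in B}(1+u_{\ell j}\xi_\ell)&\text{if }B<j,\\[2pt] 0&\text{otherwise.}\end{cases}
$$
With $\boldsymbol e_1,\dots,\boldsymbol e_d$ denoting the standard basis, the matrix
$$
S=\sum_B\mathrm E\{\boldsymbol y^B(\boldsymbol y^B)^\top\}+\beta\sum_{i<j,\ i\sim j}(1+u_{ij})(\boldsymbol e_i+\boldsymbol e_j)(\boldsymbol e_i+\boldsymbol e_j)^\top
$$
is completely positive. At most $d/k$ blocks precede any index, so
$$
S_{jj}\le2+(d/k)\beta^22^k+2\beta(k-1)\le4 .
$$
For $i<j$, direct computation yields
$$
S_{ij}=\beta(1+u_{ij})+\mathbb 1(i\sim j)+\beta^2\sum_{B<i}\ \prod_{\ell\in B}(1+u_{\ell i}u_{\ell j}).\tag{5}
$$
The last sum involves only variables whose first index is smaller than $i$. The map $\boldsymbol u\mapsto(S_{ij})_{i<j}$ is thus triangular and injective, with Jacobian $\beta^N$.

Now average (5) over $\boldsymbol u$ uniform on the cube and over the pairs $i<j$. The three terms contribute at most $\beta$, $(k-1)/(d-1)$ and $\beta^2d/k$, respectively, and none of these numbers exceeds $2^{-k}$. By Markov's inequality, the mean off-diagonal entry of $S$ is at most $6\cdot2^{-k}$ on at least half of the cube.

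Put $\theta=\min(1,2^k\varepsilon)$, and add to $\theta S/6$ the positive diagonal matrix that makes its diagonal entries equal to 1. On that half of the cube, the result is a positive definite, completely positive correlation matrix with $\bar\rho\le\varepsilon$. These matrices fill a volume of at least $2^{N-1}(\theta\beta/6)^N$, so $v_{\rm III^+}(\varepsilon)\ge\theta\beta/6$.

If $2^k>1/\varepsilon$, then $\theta=1$, $2^{-k}\ge\varepsilon/2$ and $k\ge\ln(e/\varepsilon)/2$. Otherwise, the maximality of $k$ forces $(k+1)2^{k+1}>d$, and then $\theta\beta=\varepsilon\sqrt{k2^k/d}>\varepsilon/2$. In both cases,
$$
v_{\rm III^+}(\varepsilon)\ge\tfrac1{12}\min\big\{\varepsilon,\sqrt{\varepsilon\ln(e/\varepsilon)/d}\,\big\}.
$$

*Condition (III), upper bound.* Write $R=CC^\top$ with $C$ square and nonnegative. By (4),
$$
\sum_{i,j}c_{ij}\le\sqrt d\,\|C^\top\boldsymbol 1\|\le\sqrt\eta\,d^{3/2}.
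$$
Round each entry of $C$ down to a multiple of $h=\sqrt{\eta/d}$, and write $C=C_0+\Delta$, where $C_0$ is the rounded matrix. The $d^2$ entries of $C_0/h$ are nonnegative integers with sum at most $d^2$. There are thus at most $\binom{2d^2}{d^2}\le4^{d^2}$ possible matrices $C_0$.

Fix one of them, and let $\mathcal K$ be the set of matrices $R$ that can give rise to it. One has $\|C_0\|_F^2\le d$ and $\|\Delta\|_F^2\le\eta d$, and
$$
\langle G,R\rangle\le\langle G,C_0C_0^\top\rangle+2\|GC_0\|_F\|\Delta\|_F+\|G\|\,\|\Delta\|_F^2 .
$$
The first term on the right is centered and does not depend on $R$. Furthermore, $\mathrm E\|GC_0\|_F^2=(d+1)\|C_0\|_F^2$. In view of (F4) and the bound $\eta\le2$, one finds $w(\mathcal K)\lesssim\sqrt\varepsilon\,d^{3/2}$. Therefore, $\mathrm{vol}(\mathcal K)^{1/N}\lesssim\sqrt{\varepsilon/d}$ by (F2). Summing the volumes over $C_0$ multiplies this bound by at most $4^{d^2/N}\le4^4$.

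*Condition (III), lower bound.* Let $\beta=\frac12\min(\varepsilon,\sqrt{\varepsilon/d})$. Take $C$ lower triangular with unit rows, positive diagonal, and arbitrary entries $c_{ij}\in[0,\beta]$ for $j<i$. Then $c_{jj}^2\ge1-d\beta^2\ge3/4$, and for $j<i$,
$$
\rho_{ij}=c_{ij}c_{jj}+\sum_{\ell<j}c_{i\ell}c_{j\ell}\le\beta+d\beta^2\le\varepsilon .
$$
In lexicographic order, the map $(c_{ij})_{j<i}\mapsto(\rho_{ij})_{j<i}$ is triangular and injective, with Jacobian at least $(\sqrt3/2)^N$. Hence $v_{\rm III}(\varepsilon)\ge\beta\sqrt3/2$.

*Condition (II).* Lemma A.1(b) bounds the volume by $(d/2)^N/N!\le\{e/(d-1)\}^N$. For the lower bound, apply Lemma A.1(c) with $\beta=\frac12\min(\varepsilon,1/d)$ and $\delta=1/2$. The cube $[0,\beta]^N$ is mapped into the class, with $\bar\rho\le2\beta\le\varepsilon$ and Jacobian at least $e^{-(d+1)/2}$. Hence $v_{\rm II}(\varepsilon)\gtrsim\beta$.

*Condition (IV).* The upper bound follows from (3). For the lower bound, draw the correlations independently and uniformly from $[0,\beta]$, where $\beta\le1$. Then
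$$
R=(1-\beta/2)I+(\beta/2)\boldsymbol 1\boldsymbol 1^\top+\beta A,
$$
with $A$ as in (F4). There is an absolute constant $L$ such that $\|A\|\le L\sqrt d$ with probability at least $1/2$. If $\beta=\min\{\varepsilon,1/(4L\sqrt d)\}$, the matrix $R$ is positive definite on this event. Hence $v_{\rm IV}(\varepsilon)\ge\beta/2$, and the proof is complete. ∎

## 5 Condition (III⁺) is exponentially rarer than Condition (IV)

When $\varepsilon=1$, the constants in Proposition 2 hide any difference between the last three classes. A separate argument shows that a gap persists. Let $p$, with the appropriate subscript, be the probability that a uniformly distributed correlation matrix satisfies a given condition.

**Proposition 3.** *For all sufficiently large $d$,*
$$
2^{-N}\le p_{\rm III}\le p_{\rm III^+}\le e^{-d^2/100}\,p_{\rm IV}.
$$
*Moreover, as $d\to\infty$,*
$$
\ln p_{\rm II}=-\frac{d^2}{4}\Big\{\ln(2\pi d)-\frac32\Big\}+O(d^{3/2}\ln d).
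$$

*Proof.* By (F1) and Bartlett's decomposition [15], the $N$ entries below the diagonal of the Cholesky factor of $R$ have independent uniform signs. This gives the first inequality, and the second is clear.

Write $R$ as the Gram matrix of independent uniform unit vectors $\boldsymbol U_1,\dots,\boldsymbol U_d\in\mathbb R^{d+1}$. A comparison of even moments shows that
$$
\mathrm E\exp(\boldsymbol t^\top\boldsymbol U_i)\le\exp\{\|\boldsymbol t\|^2/(2d+2)\}\qquad\text{for all }\boldsymbol t\in\mathbb R^{d+1}.\tag{6}
$$
Thus $\boldsymbol T=\sum_i\boldsymbol U_i$ satisfies $\mathrm E\exp(\boldsymbol t^\top\boldsymbol T)\le\exp(\|\boldsymbol t\|^2/2)$. Averaging over $\boldsymbol t\sim\mathcal N(\boldsymbol 0,(1-1/d)I)$ yields $\mathrm E\exp\{(1-1/d)\|\boldsymbol T\|^2/2\}\le d^{(d+1)/2}$. As $\|\boldsymbol T\|^2=\boldsymbol 1^\top R\boldsymbol 1$, Markov's inequality gives
$$
\Pr(\boldsymbol 1^\top R\boldsymbol 1>d^2/45)\le\exp\{-d^2/90+O(d\ln d)\}.
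$$

Next, use Lemma 1 with $\eta=1/45$ and $\tau=2$. If $\varphi$ and $\Phi$ are the standard normal density and distribution function, then $s(2)=5\{1-\Phi(2)\}-2\varphi(2)<0.0058$. By (F2) and (3),
$$
\limsup_{d\to\infty}\ \Pr(R\in\mathcal K_{1/45})^{1/N}\le2e^{1/4}\big(\sqrt{0.0058}+2/\sqrt{45}\,\big)<0.97 .
$$
Since $0.97^N=O(e^{-d^2/90})$, and there are only $2^{d-1}$ distinct changes of sign, one concludes that
$$
p_{\rm III^+}\le\exp\{-d^2/90+O(d\ln d)\}.\tag{7}
$$

Only a crude lower bound on $p_{\rm IV}$ is needed; see Deka, Luo and Wu [5] for a study of such probabilities. Let $a=3\sqrt{(\ln d)/d}$. By (6), $\Pr(\rho_{ij}<-a)\le d^{-9/2}$, so all correlations are at least $-a$ with probability at least $1/2$. On this event, the correlation matrix $(R+a\boldsymbol 1\boldsymbol 1^\top)/(1+a)$ is nonnegative. This affine map multiplies volumes by $(1+a)^{-N}$, so $p_{\rm IV}\ge e^{-aN}/2=e^{-o(d^2)}$. Together with (7), this proves the third inequality.

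In view of (3), the last assertion amounts to showing that the class (II) with $D=I$ has logarithmic volume $N\ln(e/d)+O(d^{3/2}\ln d)$. The upper bound follows from Lemma A.1(b).

For the lower bound, let $\delta=(\ln d)/\sqrt d$. Let $Y$ be a symmetric matrix with zero diagonal and independent standard exponential entries above it. For large $d$, the following three properties hold simultaneously with probability at least $1/2$:

- every entry of $Y$ is at most $3\ln d$, by the union bound;
- every row sum is at most $d(1+\delta)$, as Chernoff's bound gives a failure probability of at most $e^{-d\delta^2/4}$ per row;
- the sum of the entries above the diagonal is at least $N-2d$, by Chebyshev's inequality.

The density of $Y$ is at most $e^{2d-N}$ on this set, whose volume is therefore at least $e^{N-2d}/2$. The corresponding matrices $P=(1-2\delta)Y/d$ satisfy the assumptions of Lemma A.1(c) with $\beta=3(\ln d)/d$, so that $\beta/\delta=3/\sqrt d$. Their image has volume at least
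$$
\tfrac12\,e^{N-2d}\,\{(1-2\delta)/d\}^N\exp\{-3(d+1)\sqrt d/2\},
$$
whose logarithm is $N\ln(e/d)-O(d^{3/2}\ln d)$. ∎

## 6 Discussion

Proposition 2 gives the order of each gap in the hierarchy of [8]. Consider, for instance, the matrices with $\bar\rho\le d^{-1/2}$. The class (II) occupies a fraction $\exp\{-(1/8+o(1))\,d^2\ln d\}$ of the class (III), and the class (III⁺) occupies a fraction of the same form of the class (IV). The class (III) itself occupies only a fraction $\exp\{-(1/4+o(1))\,d^2\ln\ln d\}$ of the class (III⁺). The restriction to square loadings is thus a real one, but removing it does little to close the gap with Condition (IV).

These results supply no new case of (1) or (2). They limit the arguments that require a termwise nonnegative expansion in the loadings, or that apply to all independent symmetric factors. They do not limit arguments that exploit normality in other ways, such as those of [16] and [18].

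Two questions are left open. The first is the exact exponential rate of $p_{\rm III}$ and $p_{\rm III^+}$, for which Proposition 3 confines $d^{-2}\ln p$ to the interval $[-(\ln2)/2,\,-1/100]$. The second is the number of factors needed to attain the gain $\sqrt{\ln(e/\varepsilon)}$. The construction of Section 4 uses $O(d/\varepsilon)$ factors, while Proposition 2 shows that $d$ factors do not suffice when $\varepsilon\to0$ and $\varepsilon d\to\infty$.

## Appendix: Technical lemma

The following lemma parametrizes a correlation matrix by its partial correlations. The expansion used in part (b) is the standard loop expansion of a determinant; see Le Jan [13].

**Lemma A.1.** *Let $P=(p_{ij})$ range over the symmetric matrices with zero diagonal such that $I-P$ is positive definite. Set $H=(I-P)^{-1}$ and $\rho_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$.*

*(a) The map $P\mapsto R$ is a bijection onto the positive definite correlation matrices. The absolute value of its Jacobian is*
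$$
J=\Big\{(\det H)^2\Big/\prod_{i=1}^dH_{ii}\Big\}^{(d+1)/2}.
$$
*Condition (II) holds with $D=I$ if and only if $P$ has nonnegative entries.*

*(b) If $P$ has nonnegative entries, then $J\le1$. Consequently, the class (II) with $D=I$ has volume at most $(d/2)^N/N!$.*

*(c) Let $P$ be any symmetric matrix with zero diagonal, entries in $[0,\beta]$ and row sums at most $1-\delta$, where $\delta\in(0,1)$. Then $I-P$ is positive definite, $0\le\rho_{ij}\le\beta/\delta$ for $i\ne j$, and $J\ge\exp\{-d(d+1)\beta/(2\delta)\}$.*

*Proof.* (a) The matrix $Q=I-P$ is recovered by rescaling $R^{-1}$ to unit diagonal. This gives the bijection and the sign criterion.

The measure $(\det S)^{-(d+1)/2}\,dS$ on positive definite matrices is invariant under inversion [15, Section 2.1]. In the coordinates $S_{ij}=\lambda_i\lambda_jQ_{ij}$, with $\lambda_i>0$, it equals
$$
2^d(\det Q)^{-(d+1)/2}\,dQ\prod_i d\lambda_i/\lambda_i .
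$$
Inversion replaces $Q$ by $R$ and $\lambda_i$ by $\sqrt{H_{ii}}/\lambda_i$. For fixed $Q$, the latter change preserves $\prod_i d\lambda_i/\lambda_i$. Hence $J=(\det R/\det Q)^{(d+1)/2}$, which is the stated formula.

(b) By the Perron–Frobenius theorem, the spectral radius of $P$ is less than 1. Therefore, $\ln\det H=\sum_{n\ge1}\mathrm{tr}(P^n)/n$. This is a sum over closed walks, each weighted by the product of the $p_{ij}$ along it, divided by its length. By Cramer's rule, $\ln H_{ii}$ is the same sum restricted to the walks that visit $i$. Every walk of positive weight visits at least two indices, so $\sum_i\ln H_{ii}\ge2\ln\det H$, that is, $J\le1$. Finally, $\boldsymbol 1^\top(I-P)\boldsymbol 1>0$ confines $P$ to the simplex $\sum_{i<j}p_{ij}<d/2$, whose volume is $(d/2)^N/N!$.

(c) Positive definiteness follows from diagonal dominance. For $n\ge1$, the entries of $P^n$ lie in $[0,\beta(1-\delta)^{n-1}]$, so those of $H-I$ lie in $[0,\beta/\delta]$. This bounds $\rho_{ij}$ and gives $H_{ii}\le e^{\beta/\delta}$. As $\det H\ge1$ by Hadamard's inequality for $I-P$, the bound on $J$ follows. ∎
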